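# EXACT ADAPTIVE RATES FOR REGRESSION IN RANDOM DESIGN AND GENERAL ERRORS UNDER ARBITRARY POLYNOMIAL MIXING

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study nonparametric regression when the design and the errors are two independent strongly mixing processes. Their mixing coefficients decay like $m^{-a}$ and $m^{-b}$ for arbitrary $a,b>0$, and the errors have a moment of order $q>1$. We determine the minimax exponent of the mean integrated squared error over Besov balls. The rate is the sum of the classical term $n^{-2s/(2s+1)}$, a term due to the design and a term due to the errors. One estimator, which uses neither the smoothness nor $a,b,q$, attains it up to a constant whenever $b>1-2/q$. Under exponential mixing and finite variance, this replaces the rate $(\ln n_\theta/n_\theta)^{2s/(2s+1)}$ of Chesneau (2012), where $n_\theta=n^{\theta/(\theta+1)}$, by $n^{-2s/(2s+1)}$.

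*Mathematics Subject Classification*: 62G08, 62G20, 62C20.

## 1. Introduction

We observe $(X_1,Y_1),\dots,(X_n,Y_n)$, where
$$Y_t=f(X_t)+\xi_t,\qquad t\in\mathbb Z.\tag{1}$$
The design $(X_t)$ takes values in $[0,1]$, and the centered errors $(\xi_t)$ are independent of it. Both sequences may be serially dependent. An estimator of $f$ is judged by its mean integrated squared error (MISE),
$$\mathbf R(\widehat f,f)=\mathbb E\|\widehat f-f\|_2^2 .$$

Chesneau [8] treated (1) with a known design density, errors of finite variance and mixing coefficients bounded by $\gamma\exp(-cm^\theta)$. He made no assumption on joint densities. His wavelet estimator attains $(\ln n_\theta/n_\theta)^{2s/(2s+1)}$ over $B^s_{p,r}(H)$ if $p\ge2$ or $s>1/p$.

Later thresholding results [9, 10] reach the rate of independent data up to logarithms, under fast mixing and further conditions such as bounds on joint densities. Rates without logarithms are known under sufficiently fast $\beta$-mixing and stronger conditions on the errors [1, 3]. Recent work covers pointwise adaptation with a geometrically mixing design and i.i.d. Gaussian errors [4], the choice of penalties under short and long range dependence [6], and deviation bounds for median-of-means estimators under strong mixing [17]. For an i.i.d. design and Gaussian long memory errors, Yang [22] showed that dependence only adds the cost of estimating a mean; see also [15]. We know of no published determination of the minimax rate when both sequences mix slowly and the errors are heavy tailed.

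Let $a$ and $b$ be the polynomial mixing exponents of the design and of the errors, and let $q$ be the order of the error moment. Put
$$\nu=\min(sp,1),\qquad \delta=\max(s-1/p,0),$$
$$\rho_X=\min\Big\{a,\ \frac{a(\nu+2\delta)}{a+\nu}\Big\},\qquad \rho_\xi=\min\Big\{b,\ \frac{2(q-1)}{q}\,\frac b{b+1}\Big\},$$
$$\rho=\min\Big\{\frac{2s}{2s+1},\ \rho_X,\ \rho_\xi\Big\}.\tag{2}$$
We prove that the minimax MISE has exact order $n^{-\rho}$ and that this order is attained adaptively. The result covers non-summable mixing coefficients, infinite variance, unknown design densities without smoothness, discontinuous regression functions, and the boundaries between the regimes. The only exception is the case $\rho=b$, where our bounds differ by a factor $n^\varepsilon$. That case cannot occur if $q\le2$ or $b\ge1$.

The estimator is a multiresolution procedure different from that of [8]. It recovers $f$, up to a constant, as the phase of $\mathbb E(e^{i\omega Y_1}\mid X_1=x)$, and it estimates the constant separately. Within each dyadic interval, the observations receive weights that are spread out in time. The main new step, Proposition 1, shows that good weights exist on most intervals, however small $a$ is.

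Several ingredients are borrowed. These are characteristic functions in robust regression [7], the separation of level and shape [15, 22], medians over blocks [17, 20], comparisons between resolutions [16], and linear aggregation [19]. The proof of Proposition 1 uses Cantor-like sets of times as in [18] and a doubling recursion for variances as in [14].

Section 2 lists the assumptions and Section 3 the facts needed on Besov balls. The estimator is defined in Section 4. The results are stated in Section 5 and proved in Section 6.

## 2. Assumptions on the model

For a strictly stationary process $Z$, let
$$\alpha_m^Z=\sup\big\{|\mathbb P(A\cap B)-\mathbb P(A)\mathbb P(B)|:\ A\in\sigma(Z_t,\,t\le0),\ B\in\sigma(Z_t,\,t\ge m)\big\}.$$

- The processes $(X_t)$ and $(\xi_t)$ are strictly stationary and independent of each other. For some unknown $\gamma,a,b>0$,
$$\alpha^X_m\le\gamma m^{-a},\qquad\alpha_m^\xi\le\gamma m^{-b},\qquad m\ge1.$$
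- We have $\mathbb E\xi_1=0$ and $\mathbb E|\xi_1|^q\le\sigma^q$, with $q>1$ unknown and $\sigma>0$ known.
- We have $\sup|f|\le C_*$, with $C_*>0$ known.
- The variable $X_1$ has a density $g$. For a known function $g_0$ and some constants $c_*,c^*>0$,
$$c_*\le g_0\le g\le c^*g_0.\tag{3}$$

If $g$ is known and bounded below, take $g_0=g$. If $g$ is unknown, bounded, and at least $c_*$, take $g_0=c_*$. Since $X_t$ and $\xi_t$ are functions of $(X_t,Y_t)$, the assumptions of [8] imply ours with $q=2$ and every $a,b>0$.

## 3. Piecewise polynomials and Besov balls

Fix an integer $N\ge1$. Let $0<s<N$, $1\le p,r\le\infty$ and $H>0$. Write
$$\Omega_N(F,t)_p=\sup_{0<\epsilon\le t}\|\Delta^N_\epsilon F\|_{\mathbb L^p([0,1-N\epsilon])},$$
where $\Delta_\epsilon^N$ is the $N$-th difference with step $\epsilon$. The ball $B^s_{p,r}(H)$ consists of the functions for which $t^{-s}\Omega_N(F,t)_p$ has norm at most $H$ in $\mathbb L^r((0,1),dt/t)$. We will often use the identity $s=\delta+\nu/p$.

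Let $\mathcal M$ be the class of models (1) that satisfy Section 2 and have $f\in B^s_{p,r}(H)$. Positive constants $c,C$ may depend on the parameters of $\mathcal M$, but not on $n$ or on the particular model.

Set $\omega=1/(2(C_*+\sigma))$ and define real functions $F_1,F_2$ by
$$F_1(x)+iF_2(x)=e^{i\omega f(x)}\,\mathbb Ee^{i\omega\xi_1}.\tag{4}$$
Let $\mathcal D_j$ be the partition of $[0,1]$ into dyadic intervals of length $2^{-j}$.

**Lemma 1.** *Let $F\in\{f,F_1,F_2\}$ and $j\ge0$. There is a function $F^{[j]}$, polynomial of degree less than $N$ on each interval of $\mathcal D_j$, such that $e_j=F-F^{[j]}$ satisfies*
$$\|e_j\|_p\le C2^{-js},\qquad\|e_j\|_\infty\le C2^{-j\delta}.$$

*Proof.* Extend $f$ to $\mathbb R$ by higher order reflection and a cut-off. This operation is bounded on both $\mathbb L^\infty$ and $B^s_{p,\infty}$. If $\psi$ is smooth and $\psi(0)=0$, then
$$\|\psi\circ f\|_{B^s_{p,\infty}}\le C(s,\psi,\|f\|_\infty)\|f\|_{B^s_{p,\infty}}$$
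by [2, Theorem 2.87]. Apply this to $\sin(\omega\,\cdot)$ and $\cos(\omega\,\cdot)-1$. It follows that $\Omega_N(F,t)_p\le Ct^s$ in all three cases.

Take for $F^{[j]}$ the orthogonal projection of $F$ on the piecewise polynomials. These projections are uniformly bounded on every $\mathbb L^p$. Whitney's estimate $\|e_j\|_p\le C\,\Omega_N(F,2^{-j})_p$ [13, Chapters 6 and 12] gives the first bound. If $\delta=0$, the second bound follows from the boundedness of $F$. If $\delta>0$, sum over $k\ge j$ the inequalities
$$\|F^{[k+1]}-F^{[k]}\|_\infty\le C2^{k/p}\|F^{[k+1]}-F^{[k]}\|_p\le C2^{-k\delta}.\qquad\square$$

## 4. Estimators

Let $n\ge100$ and $L=\lceil\log_2n\rceil$. Write $[x]_h=\max(-h,\min(x,h))$.

A *block* $\mathcal B$ is a set of $|\mathcal B|$ consecutive times. Given an integer $K\le|\mathcal B|/4$, cut from $\mathcal B$ a row of $4K$ consecutive blocks of length $\lfloor|\mathcal B|/(4K)\rfloor$. Denote the first $2K-1$ odd-numbered ones by $\mathcal B^{K,1},\dots,\mathcal B^{K,2K-1}$. Their lengths and mutual distances are at least $|\mathcal B|/(8K)$. Let $\mathcal B_-$ and $\mathcal B_+$ consist of the first and the last $\lfloor n/3\rfloor$ observation times.

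**Weights.** For a dyadic interval $J$, let $\mathcal W(J,\mathcal B)$ be the set of probability vectors $(\pi_t)_{t\in\mathcal B}$ such that
$$\pi_t\le\frac{80\,\mathbb 1_J(X_t)}{|\mathcal B|\,|J|\,g_0(X_t)}.\tag{5}$$
For $\beta\in(0,1)$, define the energy
$$\mathcal E_\beta(J,\mathcal B)=\min_{\pi\in\mathcal W(J,\mathcal B)}\ \sum_{t,t'\in\mathcal B}\frac{\pi_t\pi_{t'}}{(1+|t-t'|)^\beta},$$
with $\min\emptyset=\infty$. The kernel is a mixture of the positive definite kernels $e^{-x|t-t'|}$, so the minimizer $\pi^J$ is unique. It depends only on the design in $\mathcal B$.

**Local fits.** Let $j_0$ be the least integer with $2^{j_0}\ge2N$. Cut a dyadic interval $I$ into $2^{j_0}$ equal parts, and let $J_1,\dots,J_N$ be the first $N$ odd-numbered parts. Call $I$ *usable* if every $\mathcal W(J_i,\mathcal B)$ is nonempty. For real data $y=(y_t)$, let $P_{I,\mathcal B,\beta}[y]$ then be the polynomial $P$ of degree less than $N$ such that
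$$\sum_t\pi_t^{J_i}\big(P(X_t)-y_t\big)=0,\qquad i=1,\dots,N.$$
If $I$ is not usable, set $P_{I,\mathcal B,\beta}[y]=0$.

For any polynomial $P$, we have $\sum_t\pi^{J_i}_tP(X_t)=P(x_i)$ for some $x_i\in J_i$, and these points are $2^{-j_0}|I|$-separated. Lagrange interpolation therefore gives $\sup_I|P|\le C\max_i|\sum_t\pi_t^{J_i}P(X_t)|$. Thus, on a usable interval, the fit exists, is unique and reproduces polynomials of degree less than $N$. It has the form
$$P_{I,\mathcal B,\beta}[y]=\sum_{i=1}^N\ell_{I,i}\sum_t\pi_t^{J_i}y_t,\qquad\sup_I|\ell_{I,i}|\le C,\tag{6}$$
where the polynomials $\ell_{I,i}$ depend only on the design.

**A pilot estimator.** If $[0,1]$ is not usable, set $T_{\mathcal B}[y]=0$. Otherwise start from $[0,1]$ and repeatedly halve every interval of length greater than $2^{-L}$ whose two halves are usable. The resulting intervals are called *leaves*. On each leaf $I$, set $T_{\mathcal B}[y]=P_{I,\mathcal B,1/2}[y]$.

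**A dictionary of clipped details.** For $x\in I\in\mathcal D_j$, set
$$G_j^{K,\beta}(x)=\operatorname*{median}_{1\le l\le2K-1}P_{I,\mathcal B_-^{K,l},\beta}[y](x),$$
and set $G^{K,\beta}_{-1}=0$. Let $\mathcal V[y]$ be the linear span of the functions
$$\big[G_j^{K,\beta}-G_{j'}^{K,\beta}\big]_{3\cdot2^{-i}},$$
where $-1\le j,j'\le2L$, $1\le i\le L$, $2\le K\le L$ and $\beta\in\{1/K,\dots,(K-1)/K\}$. Its dimension is at most $CL^5$.

**The final estimator.** Put $Z^1_t=\cos(\omega Y_t)$ and $Z^2_t=\sin(\omega Y_t)$. For $k=1,2$, let $\widehat F_k$ be the orthogonal projection in $\mathbb L^2([0,1])$ of $T_{\mathcal B_+}[Z^k]$ on $\mathcal V[Z^k]$. Set
$$\widehat\vartheta=\frac1\omega\arctan\frac{\widehat F_2}{\max(\widehat F_1,1/2)},\qquad\widehat\mu=\Big[\operatorname*{median}_{1\le l\le5}\int_0^1T_{\mathcal B_+^{3,l}}[Y]\Big]_{C_*},$$
$$\widehat f=\widehat\vartheta-\int_0^1\widehat\vartheta+\widehat\mu.\tag{7}$$
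The construction uses only $N$, $C_*$, $\sigma$ and $g_0$.

## 5. Results

### 5.1. Auxiliary results

For a block $\mathcal B$ of length $m$, let $\mathcal H(J,\mathcal B)$ be the event
$$\sum_{t\in\mathcal B}\frac{\mathbb 1_J(X_t)}{g(X_t)}<\frac{m|J|}{10}.$$
For $h\in(0,1]$, set
$$\psi_m(J,h)=\mathbb E\max\Big\{\mathbb 1_{\mathcal H(J,\mathcal B)},\ \min\big(1,\mathcal E_\beta(J,\mathcal B)/h^2\big)\Big\}.$$
This quantity measures how often the visits to $J$ are too few, or too clustered in time, to give accuracy $h$.

**Proposition 1.** *Let $\beta\in(0,1)$ and $\epsilon,h\in(0,1]$. Let $\mathcal A\subseteq\mathcal D_j$ be a nonempty deterministic family of total length $u$. Put $w=2^{-j}$ and $M=\lceil(\epsilon u)^{-1/a}\rceil$. Then*
$$\frac1{\#\mathcal A}\sum_{J\in\mathcal A}\psi_m(J,h)\le C_1\Big(\epsilon+\sqrt{\frac M{mw}}+\frac{M^{1-\beta}}{mwh^2}+\frac1{m^\beta h^2}\Big),$$
*where $C_1\ge1$ depends only on $a,\gamma,c_*,\beta$.*

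In Propositions 2–5 we assume that $\rho<b$ and that $n$ is large, and we write $R=n^{-\rho}$. We fix a rational $\beta$ such that
$$\rho<\beta<\min(b,1),\qquad\frac{1-\beta}a+\frac1{sp}\ne1+\frac1{2s}.\tag{8}$$
Put $a'=a/(1-\beta)$ and
$$U(w,h)=(nw)^{-a}+(nwh^2)^{-a'},\qquad\Phi(w,h)=U(w,h)\min\Big(1,\frac{U(w,h)}w\Big)^{3\delta}.$$
Put $\chi=1+2a'$, and fix an integer $K$ such that $K\beta\in\mathbb N$, $K>\chi(1+3\delta)$ and $K(\beta-\rho)\ge a$.

**Proposition 2.** *If $cn\le m\le n$, $w=2^{-j}$ and $\sqrt R\le h\le1$, then*
$$\sum_{J\in\mathcal D_j}w\,\psi_m(J,h)^K\le C\big(\Phi(w,h)+n^{-a}\big).$$

**Proposition 3.** *Let $cn\le|\mathcal B|\le n$.*

(i) *For $F\in\{f,F_1,F_2\}$, we have $\mathbb E\|T_{\mathcal B}[(F(X_t))_t]-F\|_2^2\le CR$.*

(ii) *We have $\|T_{\mathcal B}[y]\|_\infty\le C\max_t|y_t|$. For $\varphi\in\mathbb L^2$, we have $\langle T_{\mathcal B}[y],\varphi\rangle=\sum_tv_t(\varphi)y_t$, where the coefficients depend only on $\varphi$ and the design, and*
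$$\sum_tv_t(\varphi)^2\le C\|\varphi\|_2^2/n,\qquad|v_t(1)|\le C/n.$$

**Proposition 4.** *For $k=1,2$, we have $\mathbb E\inf_{G\in\mathcal V[Z^k]}\|G-F_k\|_2^2\le CR$.*

**Proposition 5.** *We have $\mathbb E(\widehat\mu-\int_0^1f)^2\le CR$.*

### 5.2. Main results

**Theorem 1.** *Let $a,b>0$, $q>1$, $0<s<N$ and $1\le p,r\le\infty$. Let $\rho$ be (2) and $\widehat f$ be (7).*

(i) *If $\rho<b$, which holds whenever $b>1-2/q$, then*
$$\sup_{\mathcal M}\mathbf R(\widehat f,f)\le Cn^{-\rho}.$$
*If $\rho=b$, the supremum is at most $C_\varepsilon n^{-\rho+\varepsilon}$ for every $\varepsilon>0$.*

(ii) *If the uniform density satisfies (3), then, for large $n$,*
$$\inf_{\widetilde f}\sup_{\mathcal M}\mathbf R(\widetilde f,f)\ge cn^{-\rho},$$
*where the infimum is over all estimators.*

The term $n^{-\rho_X}$ comes from regions that the design fails to visit, and it is present even without noise. The term $n^{-\rho_\xi}$ is present even for constant $f$. The theorem shows that these two difficulties do not compound.

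**Corollary 1.** *Let $q=2$.*

(i) *Under the exponential mixing assumption of [8], for every $\theta>0$ and $\max(1/p-1/2,0)<s<N$,*
$$\mathbf R(\widehat f,f)\le Cn^{-2s/(2s+1)}.$$

(ii) *If $a=b>0$, the minimax rate is*
$$n^{-2s/(2s+1)}+n^{-a\nu/(a+\nu)},$$
*and $\widehat f$ attains it. In particular, for $s\ge1/p$, the rate of independent data is attainable if and only if $a\ge2s$.*

Part (ii) is (2) with $a=b$. For (i), take $a$ and $b$ large. Then $\rho_X$ approaches $\nu+2\delta$ and $\rho_\xi$ approaches $1$, and both limits exceed $2s/(2s+1)$ when $s>1/p-1/2$. Hence the rate of [8] is suboptimal by a power of $n$ for every finite $\theta$.

The independence of design and errors, assumed here as in [8], is needed even for Corollary 1(i).

**Theorem 2.** *Consider all strictly stationary processes $(X_t,Y_t)$ with $\alpha_m\le\gamma\exp(-c_0m^\theta)$, with $X_1$ uniform, with $\mathbb E(Y_1^2\mid X_1)\le\sigma^2$, and with $\mathbb E(Y_1\mid X_1)=f(X_1)$, where $f\in B^s_{p,r}(H)$ and $|f|\le C_*$. For large $n$, the minimax MISE over this class is at least*
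$$c\Big(\frac{(\ln n)^{1/\theta}}n\Big)^{2s/(2s+1)}.$$

We leave open whether the factor $n^\varepsilon$ in Theorem 1 can be removed when $\rho=b$.

## 6. Proofs

We use three published facts. In the first two, $A$ and $B$ are measurable with respect to two $\sigma$-algebras whose strong mixing coefficient is $\alpha$.

- If $A,B$ take values in a separable Hilbert space and their norms are bounded by $M_1,M_2$, then, with an absolute constant [12, Lemma 2.2],
$$|\mathbb E\langle A,B\rangle-\langle\mathbb EA,\mathbb EB\rangle|\le C\alpha M_1M_2.\tag{9}$$
- If $A,B$ are real and $q>2$, then $|\mathrm{Cov}(A,B)|\le C\alpha^{1-2/q}\|A\|_q\|B\|_q$ (Davydov's inequality [11]).
- For independent processes, $\alpha_m^{(X,\xi)}\le\alpha^X_m+\alpha^\xi_m$ [5, Section 5].

The last fact has the following consequence. Fix $k$, and consider $2k-1$ events of probability at most $z$, determined by blocks at mutual distances at least $cn$. Apply the definition of mixing $k-1$ times to each intersection of $k$ of these events. This gives
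$$\mathbb P(\text{at least $k$ of the events occur})\le C(z^k+n^{-a}+n^{-b}).\tag{10}$$
The term $n^{-b}$ can be omitted if the events depend only on the design.

### 6.1. Proof of Proposition 1

We may assume $M\le m$, since otherwise the bound exceeds $1$. Consider the nonnegative vectors
$$V_t=\big(\mathbb 1_J(X_t)/g(X_t)\big)_{J\in\mathcal A}.$$
They satisfy $|V_t|_1\le1/c_*$, $\mathbb EV_t=w\mathbf 1$ and $\mathbb E|V_t|_2^2\le u/c_*$, where $\mathbf 1=(1,\dots,1)$. Inequalities between vectors are understood coordinatewise.

*A hierarchy of times.* A set of generation $0$ consists of $M$ consecutive integers. A set of generation $k+1$ consists of two sets of generation $k$, separated by $M2^{\lfloor k/2\rfloor}$ unused integers. A set of generation $k$ has $2^kM$ elements. It spans at most $\frac52\,2^kM$ integers, because $\sum_{i\ge0}2^{\lfloor i/2\rfloor-i-1}=3/2$.

Choose $Q_*\subseteq\mathcal B$ of the largest possible generation $k_*$. Its cardinality $m'=2^{k_*}M$ satisfies $m/5\le m'\le m$. From now on, $Q$ ranges over the sets from which $Q_*$ is built, including $Q_*$ itself.

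Define vectors $S_Q$ recursively. In generation $0$, let $S_Q=\sum_{t\in Q}V_t$. Call a set $Q$ of generation $k<k_*$ *rejected* if
$$|S_Q-\mathbb ES_Q|_2>\lambda_k,\qquad\lambda_k^2=M^22^{k(1+a/4)}/\epsilon.$$
Put $S_Q^*=\mathbb ES_Q$ if $Q$ is rejected, and $S^*_Q=S_Q$ otherwise. If $Q$ is built from $Q'$ and $Q''$, put $S_Q=S^*_{Q'}+S^*_{Q''}$. By induction, $S_Q$ is nonnegative, depends only on $(X_t)_{t\in Q}$, and satisfies $|S_Q|_1\le\#Q/c_*$.

*Variances.* Let $v_k=\mathbb E|S_Q-\mathbb ES_Q|_2^2$ in generation $k$. Then $v_0\le M^2u/c_*$. The vector $S^*_Q-\mathbb ES_Q$ has norm at most $\lambda_k$ and second moment at most $v_k$. By (9) and $M^{-a}\le\epsilon u$,
$$v_{k+1}\le2v_k+CM^{-a}2^{-ka/2}\lambda_k^2\le2v_k+CuM^22^k2^{-ka/4}.$$
Dividing by $2^{k+1}$ and summing gives $v_k\le C2^kM^2u$. The rejection probability in generation $k$ therefore satisfies
$$z_k\le v_k/\lambda_k^2\le C\epsilon u2^{-ka/4}.$$
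Since $\mathbb ES_Q^*\le(1+z_k)\mathbb ES_Q$, we also have $\mathbb ES_Q\le C2^kMw\mathbf 1$. Consequently
$$\mathbb E|S_Q|_2^2\le C2^kMu\,(M+2^kMw).\tag{11}$$

*The retained visits.* Let $\mathcal T$ be the set of points of $Q_*$ that lie in no rejected set, and let $S=\sum_{t\in\mathcal T}V_t$. By induction,
$$\sum_{t\in\mathcal T\cap Q}V_t\le S_Q.\tag{12}$$
Moreover, $S_{Q_*}-S$ is the sum of $\mathbb ES_Q$ over the maximal rejected sets. Hence both $|S_{Q_*}-S|_1$ and $|\sum_{t\in Q_*}V_t-S|_1$ are at most $\#(Q_*\setminus\mathcal T)/c_*$. The expectation of this bound is at most $m'\sum_kz_k/c_*\le C\epsilon um'$. In particular, $|\mathbb ES_{Q_*}-m'w\mathbf 1|_1\le C\epsilon um'$. Therefore
$$\mathbb E|S-m'w\mathbf 1|_1\le C\epsilon um'+\sqrt{\#\mathcal A\;v_{k_*}}\le Cum'\Big(\epsilon+\sqrt{\frac M{mw}}\Big).$$
Write $S(J)$ for the coordinate of $S$ indexed by $J$. Markov's inequality gives
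$$\frac1{\#\mathcal A}\sum_{J\in\mathcal A}\mathbb P\big(S(J)<m'w/2\big)\le C\Big(\epsilon+\sqrt{\frac M{mw}}\Big).\tag{13}$$

*Energies.* If $S(J)\ge m'w/2$, then $S(J)\ge mw/10$. In that case $\mathcal H(J,\mathcal B)$ does not occur, and $\pi_t=\mathbb 1_{\mathcal T}(t)V_t(J)/S(J)$ satisfies (5). Thus
$$\sum_{J\in\mathcal A:\ S(J)\ge m'w/2}\mathcal E_\beta(J,\mathcal B)\le\frac{100\,\Sigma}{(mw)^2},\qquad\Sigma=\sum_{t,t'\in\mathcal T}\frac{\langle V_t,V_{t'}\rangle}{(1+|t-t'|)^\beta}.$$

Pairs at distance at most $M$ contribute at most $CmuM^{1-\beta}$ to $\mathbb E\Sigma$. Two points at distance at most $2^kM$ lie in the same set or in consecutive sets of generation $k$. For $k=k_*$, all points lie in the same set. By (12), the sum of $\langle V_t,V_{t'}\rangle$ over the pairs in equal or consecutive sets is at most $3\sum_Q|S_Q|_2^2$, where $Q$ ranges over generation $k$. Grouping the distances dyadically and using (11), we get
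$$\mathbb E\Sigma\le CmuM^{1-\beta}+Cmu\sum_{k=0}^{k_*}(2^kM)^{-\beta}(M+2^kMw)\le Cmu\big(M^{1-\beta}+m^{1-\beta}w\big).$$
Divide by $\#\mathcal A\,(mw)^2h^2=um^2wh^2$ and add (13). $\square$

### 6.2. Proof of Proposition 2

Write $U=U(w,h)$. For $x\in(0,1)$, let $u_x$ be the total length of the intervals $J\in\mathcal D_j$ with $\psi_m(J,h)>x$. Put
$$x_0=4C_1m^{-\beta}h^{-2}\le Cn^{-(\beta-\rho)}.$$

Suppose that $x\ge x_0$ and $u_x>0$. Apply Proposition 1 to these intervals with $\epsilon=x/(4C_1)$. It shows that either $M\ge cx^2mw$ or $M^{1-\beta}\ge cxmwh^2$. Since $M\le2(\epsilon u_x)^{-1/a}$, in both cases
$$u_x\le Cx^{-1}M^{-a}\le Cx^{-\chi}U.$$
As $u_x\ge w$, this also forces $x\le x_1:=\min\{1,C(U/w)^{1/\chi}\}$. Hence
$$\sum_{J\in\mathcal D_j}w\,\psi_m(J,h)^K=\int_0^1Kx^{K-1}u_x\,dx\le x_0^K+CUx_1^{K-\chi}.$$
The choice of $K$ gives the claim. $\square$

We record some properties of $\Phi$ for later use. Multiplying $w$ by a constant changes $\Phi(w,h)$ by a bounded factor. Define
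$$w_\circ=R^{1/(\nu+2\delta)},\qquad h_\circ=w_\circ^\delta,$$
so that $h_\circ^2w_\circ^\nu=R$. Then
$$(nw_\circ)^{-a}\le w_\circ^\nu,\qquad(nw_\circ h_\circ^2)^{-a'}\le w_\circ^\nu.\tag{14}$$
Indeed, $\rho\le\rho_X$ gives $w_\circ\ge n^{-a/(a+\nu)}$, which is the first inequality. If $\delta=0$, the second follows from $h_\circ=1$, $nw_\circ\ge1$ and $a'>a$. If $\delta>0$, then $\nu=1$, and its left side equals $n^{-a(1-\rho)/(1-\beta)}\le n^{-a}\le w_\circ$.

From (14), using again that $\nu=1$ when $\delta>0$, we obtain
$$\Phi(w,h)\le Cw_\circ^\nu(w_\circ/w)^{a+3\delta}\qquad\text{for }w\ge w_\circ,\ h\ge h_\circ.\tag{15}$$

### 6.3. Proof of Proposition 3

*Part (ii).* The uniform bound follows from (6). If $X_t$ lies in the part $J_i$ of a leaf $I$, then $v_t(\varphi)=\pi_t^{J_i}\int_I\ell_{I,i}\varphi$. All other coefficients vanish. Each weight vector sums to $1$, and its entries are at most $C/(n|I|)$. Hence $|v_t(1)|\le C/n$ and
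$$\sum_tv_t(\varphi)^2\le C\sum_{\text{leaves }I}\frac1{n|I|}\Big(\int_I|\varphi|\Big)^2\le\frac Cn\|\varphi\|_2^2.$$

*Part (i): the sizes of the leaves.* Suppose that $\mathcal H(J,\mathcal B^{K,l})$ fails for $K$ values of $l$. Then $\sum_{t\in\mathcal B}\mathbb 1_J(X_t)/g_0(X_t)\ge|\mathcal B||J|/80$, so $\mathcal W(J,\mathcal B)$ is nonempty. By (10) and Proposition 2, with $w=2^{-j}$,
$$\sum_{J\in\mathcal D_j}w\,\mathbb P\big(\mathcal W(J,\mathcal B)=\emptyset\big)\le C\big(\Phi(w,1)+n^{-a}\big).$$
Taking $j=j_0$ shows that $[0,1]$ is unusable with probability at most $Cn^{-a}$. That event contributes at most $CR$ to the risk.

Let $\Lambda_j$ be the total length of the leaves in $\mathcal D_j$. If $j<L$, each such leaf contains some $J\in\mathcal D_{j+1+j_0}$ with $\mathcal W(J,\mathcal B)=\emptyset$. Therefore
$$\mathbb E\Lambda_j\le C\big(\Phi(w,1)+n^{-a}\big)\quad(j<L),\qquad\mathbb E\Lambda_j\le C(nw)^{-a}\quad(j\le L).\tag{16}$$
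The second bound follows from the first for $j<L$ and is trivial for $j=L$.

*Part (i): the error on the leaves.* On a leaf $I\in\mathcal D_j$, the error equals $P_{I,\mathcal B,1/2}[(e_j(X_t))_t]-e_j$. Let $\mu_j$ be Lebesgue measure on these leaves, plus a mass $|I|\pi_t^{J_i}$ at $X_t$ for each such leaf $I$ and each $i,t$. By (6) and Jensen's inequality, the squared error integrated over these leaves is at most $C\int e_j^2\,d\mu_j$.

The total mass of $\mu_j$ is $(N+1)\Lambda_j$. By (3) and (5), the mean measure $\mathbb E\mu_j$ has a Lebesgue density bounded by $C$. It remains to sum $B_j=\int e_j^2\,d(\mathbb E\mu_j)$ over $j\le L$. We use Lemma 1 in three cases.

If $w>w_\circ$, then $j<L$ and $B_j\le Cw^{2\delta}\mathbb E\Lambda_j$. By (15) and (16),
$$B_j\le CR(w_\circ/w)^{a+\delta}+Cw^{2\delta}n^{-a}.$$
The first terms sum to at most $CR$. The second terms sum to at most $Cn^{-a}\le CR$ if $\delta>0$. If $\delta=0$, then $\rho<a$, and they sum to at most $CLn^{-a}\le CR$.

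If $w\le w_\circ$ and $p\le2$, then
$$B_j\le C\|e_j\|_p^p\|e_j\|_\infty^{2-p}\le Cw^{\nu+2\delta}.$$
These terms sum to at most $CR$.

If $w\le w_\circ$ and $p>2$, Hölder's inequality and (16) give
$$B_j\le Cw^{2s}(nw)^{-a(1-2/p)}.$$
The right side is a power of $w$. By (14), it is at most $CR$ at $w=w_\circ$. It equals $Cn^{-2s}$ at $w=1/n$. If the exponent of $w$ is positive, the sum is at most $CR$. Otherwise it is at most $CLn^{-2s}\le CR$, because $\rho<2s$. $\square$

### 6.4. Proof of Proposition 4

Write $F=F_k$, $G_j=G_j^{K,\beta}$ and $\eta_t=Z_t^k-F(X_t)$. Conditionally on the whole design $X$, the variable $\eta_t$ is a centered function of $\xi_t$, bounded by $2$. By (9) and $\beta<b$,
$$|\mathbb E(\eta_t\eta_{t'}\mid X)|\le C(1+|t-t'|)^{-\beta}.\tag{17}$$

*One resolution and one accuracy.* Let $w=2^{-j}$ and $\sqrt R\le h\le1$. Fix $x\in I\in\mathcal D_j$. By (6), the fit on the block $\mathcal B_-^{K,l}$ can miss $F(x)$ by more than $h$ only in one of the following situations.

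(A) The interval $I$ is not usable, or $|\sum_t\pi_t^{J_i}\eta_t|>ch$ for some $i$.

(B) We have $|e_j(x)|>ch$, or $I$ is usable and $|\sum_t\pi_t^{J_i}e_j(X_t)|>ch$ for some $i$.

By (17) and the conditional Chebyshev inequality, (A) has probability at most $C\sum_i\psi_m(J_i,h)$, where $m$ is the length of the block. For $p<\infty$, Jensen's inequality, (3) and (5) bound the probability of (B) by
$$Ch^{-p}\Big(|e_j(x)|^p+|I|^{-1}\int_I|e_j|^p\Big).$$

If the median misses $F(x)$ by more than $h$, then (B) occurs on some block or (A) occurs on at least $K$ blocks. Integrate in $x$ and use (10), Proposition 2 and Lemma 1. This gives
$$\int_0^1\mathbb P\big(|G_j(x)-F(x)|>h\big)\,dx\le C\big(\Phi(w,h)+R+w^{sp}h^{-p}\big).\tag{18}$$
If $\delta>0$ and $w\le c_1h^{1/\delta}$, with a small enough constant $c_1\le1$, then (B) is excluded almost everywhere by Lemma 1. The last term of (18) can then be omitted, also for $p=\infty$. If $\delta=0$, set $c_1=1$.

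*Choice of a resolution for each accuracy.* We define below a width $w(h)\in[1/n,1]$, and we choose $j(h)$ by
$$c_1w(h)/2<2^{-j(h)}\le c_1w(h).$$
Thus $0\le j(h)\le2L$ for large $n$. Let $u(h)$ be the left side of (18) with $j=j(h)$. We claim that
$$\sum_{h=2^{-i}\in[\sqrt R,1]}h^2u(h)\le CR.\tag{19}$$
The term $R$ in (18) contributes at most $CR$ to this sum.

First let $h>h_\circ$, which requires $\delta>0$. Take $w(h)=h^{1/\delta}\ge w_\circ$. The last term of (18) is absent, and (15) gives $h^2\Phi(w(h),h)\le CRh_\circ/h$. These terms sum to at most $CR$.

Now let $\sqrt R\le h\le h_\circ$. Define
$$\frac1\kappa=\frac1a+\frac1{sp},\qquad\frac1{\kappa'}=\frac1{a'}+\frac1{sp},$$
$$u_1=(nh^{1/s})^{-\kappa},\qquad u_2=(nh^{2+1/s})^{-\kappa'},\qquad w(h)=h^{1/s}\max(u_1,u_2)^{1/(sp)}.$$
Direct substitution gives $(nw(h))^{-a}\le u_1$ and $(nw(h)h^2)^{-a'}\le u_2$. Since $\rho\le2s/(2s+1)$, we have $u_1,u_2\le1$, and so $1/n\le w(h)\le1$. If $p<\infty$, then $w(h)^{sp}h^{-p}=\max(u_1,u_2)$. If $p=\infty$, then $w(h)=h^{1/\delta}$ and the last term of (18) is absent. In both cases
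$$u(h)\le C(u_1+u_2+R).$$

The functions $h^2u_1$ and $h^2u_2$ are powers of $h$. Both are at most $R$ at $h=\sqrt R$. Since $h_\circ^{1/s}w_\circ^{\nu/(sp)}=w_\circ$, the inequalities (14) say exactly that $u_1,u_2\le w_\circ^\nu$ at $h=h_\circ$. Hence both functions are also at most $R$ at $h=h_\circ$.

Each dyadic sum is therefore at most $CR$, unless the exponent of $h$ is zero. For $h^2u_2$ this is excluded by (8). For $h^2u_1$ it means $\kappa=2s$, and then the sum is at most $CLn^{-2s}\le CR$. This proves (19).

*Combining the accuracies.* Let $h_i=2^{-i}$, and let $i_*\le L$ be the largest index with $h_i\ge\sqrt R$. Put $\Gamma_0=0$ and $\Gamma_i=G_{j(h_i)}$ for $i\ge1$. For large $n$ we have $K\le L$, so
$$G=\sum_{i=1}^{i_*}[\Gamma_i-\Gamma_{i-1}]_{3h_i}\in\mathcal V[Z^k].$$

Fix $x$, and note that $|\Gamma_0(x)-F(x)|\le h_0$. Suppose that $i$ is the first index with $|\Gamma_i(x)-F(x)|>h_i$. The earlier terms are not clipped, and they sum to $\Gamma_{i-1}(x)$. The remaining terms have total size at most $6h_i$. Hence $|G(x)-F(x)|\le8h_i$. If there is no such index, then $|G(x)-F(x)|\le h_{i_*}\le2\sqrt R$. By (19),
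$$\mathbb E\|G-F\|_2^2\le4R+64\sum_{i=1}^{i_*}h_i^2u(h_i)\le CR.\qquad\square$$

### 6.5. Proof of Proposition 5

We first show that, for deterministic coefficients with $|v_t|\le C/n$,
$$\mathbb E\Big|\sum_{t=1}^nv_t\xi_t\Big|\le C\sqrt R.\tag{20}$$
Decreasing $q$ preserves the moment assumption. We may therefore suppose that $2(1-1/q)b/(b+1)=\rho$. Since $\rho<1$, this implies $b(1-2/q)<1$. Put
$$u=n^{-b/(b+1)},\qquad m=\lceil nu\rceil,\qquad\tau=u^{-1/q}.$$
Then $\tau u=\sqrt R$ and $\alpha^\xi_m\le\gamma u$. The variables $\zeta_t=[\xi_t]_\tau-\mathbb E[\xi_t]_\tau$ satisfy $\mathbb E|\xi_t-\zeta_t|\le C\tau^{1-q}=C\tau u$.

Split $\sum_tv_t\zeta_t$ into sums $A_1,A_2,\dots$ over consecutive blocks of $m$ times, the last one possibly shorter. Then
$$\sum_k\mathbb EA_k^2\le\frac Cn\sum_{d=0}^{m-1}|\mathrm{Cov}(\zeta_0,\zeta_d)|\le C\tau^2u^2.$$
For $q\le2$, the last step uses $\mathbb E\zeta_0^2\le C\tau^{2-q}$. For $q>2$, it uses Davydov's bound $C(1+d)^{-b(1-2/q)}$ on the covariances.

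Let $\mathcal G_k$ be the $\sigma$-algebra generated by $(\xi_t)_{t\le km}$, and let $A_k'=\mathbb E(A_k\mid\mathcal G_{k-2})$. Applying (9) to $A_k$ and the sign of $A_k'$ gives
$$\sum_k\mathbb E|A_k'|\le C\alpha_m^\xi\sum_k\|A_k\|_\infty\le C\tau u.$$
The variables $A_k-A_k'$ with indices of a given parity are orthogonal, and their second moments are at most $\mathbb EA_k^2$. This proves (20).

Now condition on the design in (20) and use Proposition 3. Each of the five integrals defining $\widehat\mu$ estimates $\int_0^1f$ with mean absolute error at most $C\sqrt R$. By Markov's inequality and (10),
$$\mathbb P\Big(\Big|\widehat\mu-\int_0^1f\Big|>x\Big)\le C\big((\sqrt R/x)^3+R\big).$$
The error never exceeds $2C_*$. Integrating against $2x\,dx$ over $[\sqrt R,2C_*]$ completes the proof. $\square$

### 6.6. Proof of Theorem 1(i)

Suppose first that $\rho<b$. As $\widehat f$ is bounded by a constant, we may take $n$ large. Fix $k\in\{1,2\}$, and keep the notation $F$ and $\eta$ of Section 6.4. Let $\Pi$ be the orthogonal projector on $\mathcal V[Z^k]$, and put $W=T_{\mathcal B_+}[\eta]$. Then
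$$\widehat F_k-F=(\Pi F-F)+\Pi\big(T_{\mathcal B_+}[(F(X_t))_t]-F\big)+\Pi W.$$
By Propositions 4 and 3(i), the first two terms have expected squared norm at most $CR$.

For the third term, write $\mathbb E_X$ for expectation given the design. By (17) and Proposition 3(ii),
$$\mathbb E_X\langle W,\varphi\rangle^2\le Cn^{1-\beta}\sum_tv_t(\varphi)^2\le Cn^{-\beta}\|\varphi\|_2^2.$$
Thus the operator $\mathbb E_X(W\otimes W)$ has norm at most $Cn^{-\beta}$.

Given the design, $\Pi$ depends only on the errors in $\mathcal B_-$, and $W$ only on those in $\mathcal B_+$. The Hilbert–Schmidt norms of $\Pi$ and $W\otimes W$ are at most $CL^{5/2}$ and $C$, and the trace of $\Pi$ is at most $CL^5$. Applying (9) in the space of Hilbert–Schmidt operators gives
$$\mathbb E_X\|\Pi W\|_2^2=\mathbb E_X\langle\Pi,W\otimes W\rangle_{HS}\le CL^5n^{-\beta}+CL^{5/2}n^{-b}\le CR.$$
Hence $\mathbb E\|\widehat F_k-F_k\|_2^2\le CR$ for $k=1,2$.

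By the choice of $\omega$, both $\phi=\mathbb Ee^{i\omega\xi_1}$ and $F_1(x)+iF_2(x)$ lie within $1/2$ of $1$. In particular, $F_1\ge1/2$ and $|\arg\phi|\le\pi/6$. Since $|\omega f|\le1/2$, (4) gives
$$\vartheta:=\frac1\omega\arctan\frac{F_2}{F_1}=f+\frac{\arg\phi}\omega.$$
The map $(x,y)\mapsto\arctan(y/\max(x,1/2))$ is $2$-Lipschitz, so $\mathbb E\|\widehat\vartheta-\vartheta\|_2^2\le CR$. As $\vartheta-f$ is constant,
$$\|\widehat f-f\|_2^2\le\|\widehat\vartheta-\vartheta\|_2^2+\Big(\widehat\mu-\int_0^1f\Big)^2.$$
Proposition 5 now gives $\mathbf R(\widehat f,f)\le CR$.

If $\rho=b$, take $0<\varepsilon<b$ and decrease $q$ until $2(1-1/q)b/(b+1)=b-\varepsilon$. This enlarges $\mathcal M$ and does not change $\widehat f$, so the first case applies. $\square$

### 6.7. Proof of Theorem 1(ii)

We use three simple tools.

*Undetectable signs.* Let $f_\epsilon=\sum_{k=1}^d\epsilon_k\varphi_k$, where $\epsilon\in\{-1,1\}^d$ and the $\varphi_k$ have disjoint supports. Suppose that the corresponding samples are built on one probability space, and that changing any one sign leaves the sample unchanged with probability at least $z$. Average over $\epsilon$, and use $\|G-\varphi_k\|^2+\|G+\varphi_k\|^2\ge2\|\varphi_k\|^2$ on each support. This shows that every estimator satisfies
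$$\max_\epsilon\mathbf R(\widetilde f,f_\epsilon)\ge z\sum_k\|\varphi_k\|_2^2.\tag{21}$$

*Bumps.* Let the $\varphi_k$ be copies of a fixed smooth bump, of height $h$, supported in $d$ disjoint intervals of length $w$. Then
$$\Omega_N(f_\epsilon,t)_p\le Ch(dw)^{1/p}\min(1,t/w)^N,\qquad\sum_k\|\varphi_k\|_2^2\ge ch^2dw.$$
So $f_\epsilon\in B^s_{p,r}(H)$ and $|f_\epsilon|\le C_*$ as soon as $h\le c\min\{1,w^s(dw)^{-1/p}\}$.

*Rare episodes.* Given an integer $D\ge1$ and $u\in(0,1/2]$, define $\lambda$ by $1-(1-\lambda)^D=u$. Then $u/D\le\lambda\le2u/D$. Mark each integer independently with probability $\lambda$, and give the marks i.i.d. labels. Call $t$ *special* if $(t-D,t]$ contains a mark, which has probability $u$. A special time inherits the label of the latest such mark.

Consider a process whose value at $t$ is a fixed function of the status of $t$, of its inherited label if any, and of a fresh independent variable. It is strictly stationary, and $\alpha_m=0$ for $m\ge D$. Deleting all marks at times $\le0$ makes its values at positive times independent of the past, and changes these values with probability at most $u$. Therefore
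$$\alpha_m\le u\,\mathbb 1_{\{m<D\}}.\tag{22}$$

When $D=2n$, let $E$ be the event that $(-n,n]$ contains exactly one mark and that this mark lies in $(-n,0]$. Then $\mathbb P(E)=n\lambda(1-\lambda)^{2n-1}\ge u/4$. On $E$, all observation times are special and share one label.

We now obtain each term of (2). In every case $X_1$ is uniform.

*The term $n^{-2s/(2s+1)}$.* This bound is classical. Take an i.i.d. design and i.i.d. Gaussian errors of small fixed variance. Use $d=\lceil n^{1/(2s+1)}\rceil$ bumps with $w=1/d$ and $h=cw^s$. Neighboring hypotheses have Kullback–Leibler divergence at most $Cnh^2w\le C$. Assouad's lemma [21, Theorem 2.12] gives the lower bound $ch^2$.

*The term $n^{-a(\nu+2\delta)/(a+\nu)}$.* Take $\xi_t=0$ and put
$$w_*=n^{-a/(a+\nu)},\quad D=\lceil nw_*\rceil,\quad w=c_2w_*,\quad d=\lceil w_*^{\nu-1}\rceil,\quad u=dw.$$
Since $u\le2c_2w_*^\nu=2c_2(nw_*)^{-a}$, a small $c_2$ ensures that $u\le\min(1/2,\gamma D^{-a})$.

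Cut $[0,u]$ into $d$ intervals of length $w$, and let the labels be uniform among these intervals. At a special time, draw $X_t$ uniformly in the inherited interval. At other times, draw it uniformly in $[u,1]$. By (22), this design is admissible.

A given interval is visited during the observation period with probability at most $2n\lambda/d\le4nw/D\le4c_2\le1/2$. Place a bump of height $h=cw_*^\delta$ in each interval. This height is allowed because $s-\nu/p=\delta$. Then (21) gives the lower bound $ch^2u\ge cw_*^{\nu+2\delta}$.

*The term $n^{-a}$.* Take $\xi_t=0$, $D=2n$ and $u=cn^{-a}$. The labels are the two halves of $[0,1]$, with equal probabilities. Draw $X_t$ uniformly in the inherited half at special times, and uniformly in $[0,1]$ otherwise. With probability at least $u/8$, no observation falls in the right half. Apply (21) to one fixed bump supported there.

*The term $n^{-2(1-1/q)b/(b+1)}$.* Take an i.i.d. design and put
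$$D=\lceil n^{1/(b+1)}\rceil,\qquad u=cn^{-b/(b+1)},\qquad\tau=\sigma(2u)^{-1/q}.$$
For $\epsilon=\pm1$, let
$$\xi_t=\epsilon\tau\big(\mathbb 1_{\{t\text{ special}\}}-u\big),\qquad f_\epsilon\equiv\epsilon\tau u.\tag{23}$$
These errors are centered, satisfy $\mathbb E|\xi_1|^q\le2u\tau^q=\sigma^q$, and have the required mixing rate by (22). Also $\tau u\le C_*$ for large $n$. With probability at least $1-4nu/D\ge1/2$, no observation time is special. In that case all $Y_t$ vanish for both signs. Thus (21) gives the lower bound $\tau^2u^2/2\ge cu^{2-2/q}$.

*The term $n^{-b}$.* Use the errors in (23) with $D=2n$, $u=cn^{-b}$ and $\tau=\min(\sigma,C_*)$, and take $f_\epsilon\equiv-\epsilon\tau(1-u)$. On $E$, all $Y_t$ vanish for both signs. So (21) gives the lower bound $cu$. $\square$

### 6.8. Proof of Theorem 2

Use the tools of Section 6.7 with
$$D=\lceil c_3(\ln n)^{1/\theta}\rceil,\quad d=\lceil(n/D)^{1/(2s+1)}\rceil,\quad w=1/d,\quad u=w^{2s}/8,\quad\tau=\sigma/\sqrt u.$$
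For small $c_3$ and large $n$, we have $u\le\gamma\exp(-c_0D^\theta)$, so (22) gives the required mixing rate. Place $d$ bumps of height $h=cw^s$ on the regular partition of $[0,1]$, with $c$ so small that $|f_\epsilon|\le\tau u$.

Let the labels $(x,y)$ be uniform on $[0,1]^2$. At a special time, put $X_t=x$. Put $Y_t=\tau$ if $2y\le1+f_\epsilon(x)/(\tau u)$, and $Y_t=-\tau$ otherwise. At other times, draw $X_t$ uniformly and put $Y_t=0$. Then $X_1$ is uniform, and
$$\mathbb E(Y_1\mid X_1)=f_\epsilon(X_1),\qquad\mathbb E(Y_1^2\mid X_1)=\sigma^2.$$

The sign $\epsilon_k$ affects the sample only if some mark in $(1-D,n]$ has its coordinate $x$ in the $k$-th interval. This has probability at most $2n\lambda w\le4nuw/D\le1/2$. By (21), the minimax MISE is at least $cw^{2s}\ge c(D/n)^{2s/(2s+1)}$. $\square$
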